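\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\Bs}{\mathcal{B}^{\ast}}
\newcommand{\sS}{\mathsf{S}}
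\newcommand{\sD}{\mathsf{D}}

\title{Online Learning of Massart Halfspaces and Bandits\\ beyond the Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online linear classification with Massart noise, and contextual bandits whose expected rewards are only known to be sorted by a linear score. Known efficient algorithms make $\eta T+o(T)$ mistakes or outperform a random arm. Competing with the target halfspace or the best arm is believed to be intractable in the worst case. We show that this intractability requires a specific geometric feature of the contexts. Call a round \emph{exposed} for a weight vector if the prediction in that round can be reversed while changing few earlier predictions. We give polynomial-time algorithms whose regret against the target, on every adaptively chosen sequence, is at most a polynomial factor times the largest number of rounds exposed for a single weight vector. The dependence on the margin is polylogarithmic, and no optimization oracle is used.

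It follows that halfspaces with Massart or Tsybakov noise are learnable to optimal error in polynomial time under every distribution whose disagreement coefficient, maximized over targets, is polynomial. For bandits whose arms are drawn independently from an arbitrary distribution, we obtain regret $\sqrt T/\Delta$ against the best arm, up to polynomial factors, where $\Delta$ is the reward gap. This rate is optimal for efficient algorithms under the usual hardness assumption for Massart halfspaces. The regret remains sublinear when a smoothed adversary changes the distribution of the arms in every round.
\end{abstract}

\section{Introduction}

A learner that receives noisy labels can be judged against two benchmarks. One is the largest amount of noise that the model permits. The other is the noise that is actually present, which is what the true classifier pays. For halfspaces with Massart noise, efficient algorithms are known to reach the first benchmark. This paper is about the second.

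\paragraph{Online Classification with Massart Noise}
The following model is due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS09}. We add a budget $B$ of rounds in which the noise bound may fail, which lets us treat Tsybakov noise as well. Massart noise is the case $B=0$.

\begin{definition}[Online Massart Halfspaces]\label{def:class}
Fix an unknown unit vector $\ws\in\R^d$, a margin $\gamma\in(0,1]$ and $\eta<1/2$. In round $t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item Knowing the history, the adversary chooses $x_t$ with $\|x_t\|\le1$ and $|\ws\cdot x_t|\ge\gamma$, and a noise rate $\eta_t\le1/2$.
\item The learner sees $x_t$ and predicts a label. It then sees $y_t$, which is $\sign(\ws\cdot x_t)$ flipped with probability $\eta_t$.
\end{enumerate}
A round is \emph{weak} if $\eta_t>\eta$. At most $B$ rounds are weak.
\end{definition}

Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ24} gave an efficient algorithm with $\eta T+O(T^{3/4}/\gamma)$ expected mistakes for $B=0$. This is the online counterpart of the error $\eta+\epsilon$ obtained offline in \cite{DGT19,CKMY20,CKST24}; see also \cite{MCDD26} for learning under drift. The target itself makes $\sum_t\eta_t$ expected mistakes, which can be far fewer.

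\paragraph{Beyond the Noise Rate}
For worst-case distributions, error much below $\eta$ is hard to reach with statistical queries \cite{DK22,NT22}, and hard for all efficient algorithms under subexponential LWE \cite{DKMR22}. Optimal error is known to be reachable in polynomial time for homogeneous halfspaces under isotropic log-concave distributions, and more generally when low-dimensional marginals have well-behaved densities \cite{ABHU15,DKTZ20,ZSA20,DKKTZ21}. These results need independent samples and analytic assumptions. They give no guarantee for an individual sequence of examples. We therefore ask:
\begin{center}
\emph{On which sequences can an efficient learner compete with the target under Massart noise?}
\end{center}

\paragraph{Bandits with Sorted Rewards}
The same question arises in the bandit model introduced in \cite{DKTZ24}. There, a linear score determines the order of the expected rewards, and an adversary determines their values.

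\begin{definition}[Massart Bandits]\label{def:bandit}
Fix an unknown unit vector $\ws$ and $\gamma,\Delta\in(0,1]$. In round $t$:
\begin{enumerate}[itemsep=0pt]
\item Knowing the history, the adversary chooses a context, consisting of arms $x_{t,1},\dots,x_{t,k}$ in the unit ball. It also chooses the law of a reward vector in $[0,1]^k$ with mean $\mu_t$. These satisfy
\[
x_{t,i}\ne x_{t,j}\ \Rightarrow\ |\ws\cdot(x_{t,i}-x_{t,j})|\ge\gamma,
\qquad
\ws\cdot x_{t,i}\ge\ws\cdot x_{t,j}\ \Rightarrow\ \mu_{t,i}\ge\mu_{t,j}.
\]
\item The learner sees the arms, plays an arm $a_t$, and sees only the reward of that arm.
\end{enumerate}
The \emph{gap} of the round is the least value of $|\mu_{t,i}-\mu_{t,j}|$ with $x_{t,i}\ne x_{t,j}$. The round is \emph{weak} if its gap is below $\Delta$, and at most $B$ rounds are weak. The regret is $\Reg(T)=\E\sum_{t\le T}(\max_i\mu_{t,i}-\mu_{t,a_t})$.
\end{definition}

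\begin{remark}[Classification as a Bandit]
Definition~\ref{def:class} corresponds to $k=2$, arms $\pm x_t/2$, rewards $(1\pm y_t)/2$ and $\Delta=1-2\eta$. We use these values of $k$ and $\Delta$ whenever we discuss classification.
\end{remark}

The bandit algorithm of \cite{DKTZ24} earns $(1-1/k)\Delta T-o(T)$ more than uniformly random play. Its authors note that the best arm may be much further ahead, and ask whether more can be collected. Exponential weights over a net of weight vectors has regret $O(\sqrt{kdT\log(2/\gamma)})$ \cite{ACFS02}, but takes exponential time. Oracle-efficient methods such as \cite{BH26} need an agnostic classification oracle. Single-index bandits, as in \cite{DBG26}, assume that the expected reward is a fixed function of the score. In Definition~\ref{def:bandit} it may depend on the other arms and on the whole history.

\paragraph{Disagreement and Exposure}
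Our answer uses a quantity from disagreement-based active learning \cite{CAL94,Han14}, adapted to individual sequences. Let $Z_t$ be the set of nonzero differences $x_{t,i}-x_{t,j}$. In classification, $Z_t=\{\pm x_t\}$. We say that $w$ and $v$ \emph{conflict} in round $t$ if $w\cdot z\ge0\ge v\cdot z$ for some $z\in Z_t$.

\begin{definition}[Exposure]\label{def:exposure}
Round $s$ is \emph{$m$-exposed for $w$ at time $t$} if there are $z\in Z_s$ and a unit vector $v$ such that $w\cdot z\ge0$, $v\cdot z\le-\gamma/4$, and $w$ and $v$ conflict in fewer than $m$ of the rounds before $t$. Let
\begin{align*}
\sS_m&=\max_{w\in\R^d}\ \max_{t\le T}\ \#\{s<t:\ s\text{ is $m$-exposed for $w$ at time }t\},\\
\sD_m&=\max_{w\in\R^d}\ \#\{t\le T:\ t\text{ is $m$-exposed for $w$ at time }t\}.
\end{align*}
\end{definition}

Thus $\sS_m$ counts past rounds that are exposed simultaneously, and $\sD_m$ counts rounds that are exposed on arrival. Conflicts only accumulate, so $\sS_m\le\sD_m$. Neither quantity involves the labels, the rewards or the target.

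\subsection{Our Results}

Throughout, let
\[
H=B+\Delta^{-2}.
\]
Our algorithms are given $\gamma,\Delta,B$ and a failure probability $\delta$. They use two parameters $K$ and $m$, fixed in Section~\ref{sec:class}, such that
\[
K,\ m/H\ \le\ \poly\big(d,k,\log(1/(\gamma\Delta\delta))\big).
\]
Round $t$ takes time polynomial in $t$ and in the same quantities.

\begin{theorem}[Online Classification]\label{thm:class}
In the setting of Definition~\ref{def:class}, there is a polynomial-time algorithm whose prediction, with probability at least $1-\delta$, differs from $\sign(\ws\cdot x_t)$ in at most $K(\sS_m+1)$ rounds. In particular, its expected number of mistakes is at most
\[
\E\sum_{t\le T}\eta_t+K\,(\E\,\sS_m+1)+\delta T.
\]
\end{theorem}

\begin{theorem}[Massart Bandits]\label{thm:bandit}
In the setting of Definition~\ref{def:bandit}, there is a polynomial-time algorithm that marks each round, before playing, as \emph{certified} or \emph{explored}. With probability at least $1-\delta$, it plays an arm of maximum score in every certified round and explores at most $K(\sD_m+1)$ rounds. It does not use the rewards of certified rounds.
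\end{theorem}

Both theorems hold against an adaptive adversary. They are vacuous on some sequences, as the hardness results require. The hard instances of \cite{DK22,DKMR22} are images of the Veronese map. They lie in convex position on an affine hyperplane, so each example can be separated from all the others. Theorem~\ref{thm:class} shows that \emph{every} hard instance must have many exposed rounds.

For algorithms that must know when they are right, as in \cite{LLW08}, exposure is a barrier even with unlimited computation. Call a target \emph{tie-free} if it is orthogonal to no vector in $\bigcup_tZ_t$.

\begin{proposition}[Exposure Is Necessary for Certification]\label{prop:cert}
Fix any sequence of two-arm contexts and $\Delta\le1/2$, and let $B=0$ and $m_0=\lceil1/(24\Delta^2)\rceil$. Suppose that, on every instance with these contexts and a tie-free target, an algorithm plays a best arm in all of its certified rounds with probability at least $0.9$. Then on some such instance it leaves at least $\sD_{m_0}/4$ rounds uncertified in expectation.
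\end{proposition}

For contexts with $b$-bit coordinates, every tie-free ordering is realized with margin $2^{-\poly(d,b)}$, so the algorithm of Theorem~\ref{thm:bandit} is of this kind. On every such sequence, the two bounds differ only by a polynomial factor in front of $\sD$ and another in its index.

We next apply Theorem~\ref{thm:bandit} to random contexts, with the rewards still chosen by an adaptive adversary. We take $\delta=1/T$ and write $Q$ for a factor polynomial in $d$, $k$ and $\log(T/(\gamma\Delta))$. For a distribution $P$ on contexts, let $c(w,v)$ be the probability of a conflict, and let
\[
\theta=\sup_{w}\ \sup_{u\ge1/T}\ \frac1u\,P\big(w\text{ conflicts with some }v\text{ that has }c(w,v)\le u\big).
\]
Up to the treatment of ties, this is Hanneke's disagreement coefficient \cite{Han14}, maximized over targets.

\begin{corollary}[Bounded Disagreement Coefficient]\label{cor:theta}
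If the contexts are drawn independently from $P$, then $\Reg(T)\le Q\,(1+\theta H)$. The same bound holds for the expected number of rounds in which the arm played does not have maximum score.
\end{corollary}

In classification, the predictor of a uniformly random round therefore disagrees with the target with probability at most $Q(1+\theta H)/T$. So the standard condition that makes active learning save \emph{labels} also makes optimal learning possible in polynomial \emph{time}. No density or tail bound is needed. The earlier noise-tolerant algorithms that we know with guarantees for general disagreement coefficients rely on optimization oracles, both in classification \cite{DHM07,BHLZ10} and in bandits \cite{BAL21,FRSX21}. Isotropic log-concave distributions have $\theta=O(\sqrt d\log T)$ \cite{BL13}, so their tractability is a special case.

The next result places no condition on the shape of the distribution.

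\begin{theorem}[Independent Arms]\label{thm:indep}
Suppose that in round $t$ the adversary chooses a distribution $D_t$, hidden from the learner, and the $k$ arms are drawn independently from $D_t$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If every $D_t$ belongs to a fixed list of $J$ arbitrary distributions, then $\Reg(T)\le Q\sqrt{JTH}$.
\item If every $D_t$ has density at most $\rho$ with respect to a fixed arbitrary distribution $D$, then $\Reg(T)\le Q\rho H^{1/4}T^{3/4}$.
\end{enumerate}
The algorithm is that of Theorem~\ref{thm:bandit}. It does not know the distributions, $J$ or $\rho$.
\end{theorem}

For $J=1$ and $B=0$, the regret against the best arm is $Q\sqrt T/\Delta$. Part (ii) allows a smoothed adversary in the sense of \cite{HRS21}. The closest earlier results concern learning from noisy comparisons. The algorithms of \cite{HKLM20} choose comparisons within a pool and use each item many times. The passive result for Tsybakov noise in \cite{GJV24} assumes a well-behaved distribution. Here an arm may appear only once, and the distribution is arbitrary.

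The rate in part (i) is optimal for efficient algorithms under the following assumption. It is supported by the lower bounds of \cite{CKMY20,DK22,NT22,DKMR22}. We state it separately because the reduction from LWE is written for real-valued examples.

\begin{assumption}\label{ass:hard}
There is no $\poly(d,b,1/\epsilon)$-time algorithm for the following task. Given independent examples with $b$-bit integer coordinates, labeled by a halfspace with Massart noise at most $1/3$, output with probability $2/3$ an efficient, possibly randomized, hypothesis that disagrees with the halfspace with probability at most $\epsilon$.
\end{assumption}

\begin{theorem}[Optimality of the Rate]\label{thm:lower}
Fix $c>0$ and $h\in[0,1)$, and let $(\Delta,B)$ be either $(T^{-h/2}/3,\,0)$ or $(1/3,\,\lceil T^h\rceil)$. Under Assumption~\ref{ass:hard}, no polynomial-time algorithm has regret $QT^{-c}\sqrt{TH}$, even for $k=2$ and $J=1$.
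\end{theorem}

\begin{remark}[Tsybakov Noise]\label{rem:tsybakov}
The bounds of Corollary~\ref{cor:theta} and Theorem~\ref{thm:indep} remain valid if the margin condition and the budget $B$ hold only with probability $1-O(1/T)$. Suppose that, given the past, the gap of each round is below $u$ with probability at most $Au^a$ for all $u>0$, where $A,a>0$ are constants. By a Chernoff bound we may take $\Delta=T^{-1/(a+2)}$ and $B=\lceil2A\Delta^aT+\ln T\rceil$. Corollary~\ref{cor:theta} then gives disagreement $Q(1+\theta)T^{-a/(a+2)}$ with the target. For $J=1$, Theorem~\ref{thm:indep} gives
\[
\Reg(T)\le Q\,T^{\frac12+\frac1{a+2}}.
\]
Appendix~\ref{app:lower} shows that this exponent is optimal under Assumption~\ref{ass:hard}, although exponent $1/2$ is achievable in exponential time.
\end{remark}

Our algorithms keep an ellipsoid that contains $\ws$, with center $w$. To check a prediction of $w$, they start a second ellipsoid whose center $v$ is forced to make the opposite prediction. Forcing a label is familiar from \cite{DHM07,BHLZ10}, where it is followed by agnostic empirical risk minimization. We replace that intractable step. In the rounds where $w$ and $v$ conflict, the labels cannot favor both of them. We show that $m$ such rounds yield a valid cut for one of the two ellipsoids, even when both centers are far from optimal. If the prediction of $w$ is wrong, the second ellipsoid contains $\ws$ and cannot be exhausted. Then either the first ellipsoid is cut, which happens fewer than $K$ times in total, or $v$ shows that the round is exposed.

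The cuts come from the Leaky-ReLU loss of \cite{Byl94,DGT19}, reweighted in the spirit of \cite{CKMY20,DKTZ24,CKST24}. The use of the ellipsoid method with noisy labels goes back to \cite{Coh97}.

\subsection{Notation}
All norms are Euclidean. We assume $d\ge2$, adding a zero coordinate if needed. We write an ellipsoid as $E=\{c+Au:\|u\|\le1\}$, where $c$ is its center and $A$ is the Cholesky factor of its shape matrix. Running times count arithmetic operations and square roots.

\section{Online Classification beyond the Noise Rate}\label{sec:class}

This section builds the subroutine shared by both algorithms and proves Theorem~\ref{thm:class}. We use the following abstraction. After seeing $Z_t$, the learner may declare round $t$ \emph{labeled}. It then receives numbers $y_t(z)\in[-k,k]$ for $z\in Z_t$. Conditionally on everything determined before they are drawn, they satisfy
\begin{equation}\label{eq:labels}
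\E[y_t(z)]\,\sign(\ws\cdot z)\ \ge\
\begin{cases}0&\text{if the round is weak,}\\ \Delta&\text{otherwise.}\end{cases}
\end{equation}
In classification every round is labeled, with $y_t(\pm x_t)=\pm y_t$. In both models, every $z\in Z_t$ has $\|z\|\le2$ and $|\ws\cdot z|\ge\gamma$.

We need the shallow-cut ellipsoid method with rounding.

\begin{fact}[{\cite[Section 3.3]{GLS88}}]\label{fact:ell}
For $r\in(0,1)$ there are an integer $K=\poly(d,\log(1/r))$ and a polynomial-time operation $\Cut$ with the following properties. Start from the ball of radius $2$ about the origin, and apply at most $K$ updates $E\gets\Cut(E,g)$ with arbitrary $g\ne0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each update keeps all $u\in E$ with $g\cdot(u-c)\le\|A^\top g\|/(2d)$.
\item Every ellipsoid obtained is nondegenerate and is described by $\poly(d,\log(1/r))$ bits.
\item After $K$ updates, the volume is smaller than that of a ball of radius $r$.
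\end{enumerate}
\end{fact}

Set $R=3d^2$ and $r=\Delta\gamma/(16kR)$, and let $\Bs$ be the ball of radius $r$ about $\ws$. Take $K$ from Fact~\ref{fact:ell}, and let $\mathcal E$ be the finite set of ellipsoids that can be obtained. By (b), there is a known polynomial upper bound $\Lambda$ on $\ln(2|\mathcal E|^2/\delta)$. We set
\[
m=\big\lceil 8RB+128\,k^2R^2\Lambda/\Delta^2\big\rceil .
\]

Let $a_1,\dots,a_d$ be the columns of $A$. The \emph{probes} of $E$ are the $2d$ points $c\pm a_j/(2d)$. For $z\ne0$, let $N_E(z)$ be the average of $|p\cdot z|$ over the probes $p$. Then
\[
N_E(z)=\frac1d\sum_{j=1}^d\max\Big\{|c\cdot z|,\frac{|a_j\cdot z|}{2d}\Big\}\ \ge\ \max\Big\{|c\cdot z|,\frac{\|A^\top z\|}{2d^2}\Big\}>0.
\]
Consequently,
\begin{equation}\label{eq:scale}
|u\cdot z|\le|c\cdot z|+\|A^\top z\|\le R\,N_E(z)\qquad\text{for all }u\in E.
\end{equation}

We now define the losses. Let $E_1,E_2\in\mathcal E$ have centers $c_1,c_2$ that conflict in at least $m$ labeled rounds, and let $S$ consist of the first $m$ such rounds. For $s\in S$, let $z_s$ be the lexicographically first vector of $Z_s$ with $c_1\cdot z_s\ge0\ge c_2\cdot z_s$. Choose $\lambda_{s,1},\lambda_{s,2}\ge0$ with sum $1$ such that
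\begin{equation}\label{eq:cancel}
\lambda_{s,1}\frac{c_1\cdot z_s}{N_{E_1}(z_s)}+\lambda_{s,2}\frac{c_2\cdot z_s}{N_{E_2}(z_s)}=0.
\end{equation}
These weights are unique unless both inner products vanish, in which case we take both to be $1/2$. For $i\in\{1,2\}$, define the convex function
\begin{equation}\label{eq:loss}
L_i(u)=\sum_{s\in S}\lambda_{s,i}\,\frac{\Delta\,|u\cdot z_s|-y_s(z_s)\,u\cdot z_s}{N_{E_i}(z_s)}.
\end{equation}

\begin{lemma}[Conflicts Give a Cut]\label{lem:duel}
The losses in \eqref{eq:loss} have the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There are $i\in\{1,2\}$ and a probe $p$ of $E_i$ with $L_i(p)\ge\Delta m/2$. Every subgradient $g$ of $L_i$ at $p$ is nonzero.
\item There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following holds for all $E_1,E_2$ as above and all $i,p,g$ as in (i). If $\Bs\subseteq E_i$, then $\Bs\subseteq\Cut(E_i,g)$.
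\end{enumerate}
\end{lemma}

\begin{proof}
The probes of $E_i$ average to $c_i$. Hence the average of $L_i$ over these probes is
\[
\sum_{s\in S}\lambda_{s,i}\Big(\Delta-y_s(z_s)\frac{c_i\cdot z_s}{N_{E_i}(z_s)}\Big).
\]
When we add the two averages, the labels cancel by \eqref{eq:cancel}, and the sum is exactly $\Delta m$. This gives $i$ and $p$. Since $L_i(0)=0<L_i(p)$, the point $p$ is not a minimizer, so $g\ne0$. This proves (i).

For (ii), we first bound the loss of the target.

\begin{claim}\label{clm:conc}
Let $W$ be the number of weak rounds. With probability at least $1-\delta$, for all $E_1,E_2$ as above and all $i$ with $\ws\in E_i$, we have $L_i(\ws)\le\Delta RW+\Delta m/8$.
\end{claim}

\begin{proof}
Fix $E_1,E_2\in\mathcal E$ and $i$ with $\ws\in E_i$ before the game begins. Build the sum $L_i(\ws)$ as the game proceeds, adding a term in each of the first $m$ labeled rounds in which the centers conflict. Whether round $s$ contributes is determined before its labels are drawn, and so are $z_s$ and $\lambda_{s,i}$.

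By \eqref{eq:labels} and \eqref{eq:scale}, the conditional mean of a term is at most $\Delta R$ in a weak round and at most $0$ otherwise. By \eqref{eq:scale}, the term lies in an interval of length $2kR$ that is determined before the labels are drawn. There are at most $m$ terms. By the Azuma--Hoeffding inequality, their sum exceeds the sum of their conditional means by more than $\Delta m/8$ with probability at most
\[
\exp\Big(-\frac{\Delta^2m}{128k^2R^2}\Big)\le e^{-\Lambda}.
\]
A union bound over the at most $2|\mathcal E|^2$ triples $(E_1,E_2,i)$ proves the claim.
\end{proof}

Let $\mathcal G$ be the event of Claim~\ref{clm:conc}, and suppose $\Bs\subseteq E_i$. Since $W\le B\le m/(8R)$, we have $L_i(\ws)\le\Delta m/4$. Applying \eqref{eq:scale} to $\ws$ gives $N_{E_i}(z_s)\ge\gamma/R$, so $L_i$ is $(4kRm/\gamma)$-Lipschitz. By the choice of $r$, every $u\in\Bs$ satisfies $L_i(u)\le\Delta m/2\le L_i(p)$. Convexity then gives $g\cdot(u-p)\le0$, and therefore
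\[
g\cdot(u-c_i)\le g\cdot(p-c_i)\le\|A_i^\top g\|/(2d),
\]
where $A_i$ is the matrix of $E_i$. By Fact~\ref{fact:ell}(a), the cut keeps $u$.
\end{proof}

The event $\mathcal G$ covers all pairs of ellipsoids at once. We may therefore reuse the same labels for any number of adaptively chosen cuts.

The learner's state consists of the labeled rounds, an \emph{incumbent} ellipsoid $E_1$ with center $w$, and a set $Y$ of vectors that it has certified to be positive under $\ws$. Initially $E_1$ is the ball of radius $2$ and $Y$ is empty. Algorithm~\ref{alg:challenge} checks one prediction of $w$. If $E_1$ is ever cut $K$ times, the learner stops updating and acts arbitrarily. We will see that this does not happen on $\mathcal G$.

\begin{algorithm}[ht]
\caption{\textsc{Challenge}$(z)$, for a vector $z$ of a past or current round with $w\cdot z\ge0$}\label{alg:challenge}
\begin{enumerate}[itemsep=1pt]
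\item Let $E_2$ be the ball of radius $2$ about the origin.
\item Repeat $K$ times. Let $v$ be the center of $E_2$, and perform the first step that applies.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\|v\|>2$, cut $E_2$ with $g=v$.
\item If $v\cdot z>-\gamma/2$, cut $E_2$ with $g=z$.
\item If some $z'\in Y$ has nonpositive inner product with the center of $E_i$ for some $i\in\{1,2\}$, cut that $E_i$ with $g=-z'$.
\item If $w$ and $v$ conflict in at least $m$ labeled rounds, find $i$ and $g$ as in Lemma~\ref{lem:duel}(i), and cut $E_i$ with $g$.
\item Return \textsc{exposed}.
\end{enumerate}
If the step has cut $E_1$, keep the new $E_1$ and return \textsc{updated}.
\item Return \textsc{certified}.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:challenge}
Consider a call to \textsc{Challenge}$(z)$ in round $t$, before that round is labeled. Suppose that $\mathcal G$ holds, that $\Bs\subseteq E_1$, and that $\ws\cdot z'\ge\gamma$ for all $z'\in Y$. Suppose also that $Y$ contains one of $\pm z'$ for every vector $z'$ of every earlier unlabeled round. Then:
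\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item After the call, $\Bs\subseteq E_1$.
\item If the call returns \textsc{certified}, then $\ws\cdot z\ge\gamma$.
\item If the call returns \textsc{exposed}, then the round of $z$ is $m$-exposed for $w$ at time $t$. The witness is $v/\|v\|$, where $v$ is the last center of $E_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps (c) and (d) keep $\Bs$ inside any ellipsoid that contained it. For (d), this is Lemma~\ref{lem:duel}. For (c), every $u\in\Bs$ has $u\cdot z'\ge\gamma-2r>0$, while the center has nonpositive inner product with $z'$. Only these two steps cut $E_1$, which proves (i).

For (ii), suppose that $\ws\cdot z\le-\gamma$. Every $u\in\Bs$ then has $\|u\|\le2$ and $u\cdot z\le-\gamma+2r\le-\gamma/2$, so steps (a) and (b) keep $\Bs$ as well. Hence $\Bs\subseteq E_2$ throughout the call. By Fact~\ref{fact:ell}(c), $E_2$ cannot be cut $K$ times, so the call does not return \textsc{certified}. The margin condition now gives (ii).

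For (iii), steps (a) and (b) did not apply, so $v\ne0$ and $v\cdot z/\|v\|\le-\gamma/4$. Suppose that $w\cdot z'\ge0\ge v\cdot z'$ for a vector $z'$ of an earlier unlabeled round. If $z'\in Y$, step (c) would apply to $v$. If $-z'\in Y$, it would apply to $w$. So all earlier conflicts occur in labeled rounds. Since step (d) did not apply, there are fewer than $m$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Every round is labeled, and $Y$ stays empty. At the start of round $t$, the learner calls \textsc{Challenge}$(z)$ for every $z\in Z_1\cup\dots\cup Z_{t-1}$ with $w\cdot z\ge0$. Whenever a call returns \textsc{updated}, it begins these calls again with the new center. After a full pass without an update, it predicts $+1$ if $w\cdot x_t\ge0$ and $-1$ otherwise. This takes polynomial time.

Assume $\mathcal G$. By Lemma~\ref{lem:challenge}(i) and Fact~\ref{fact:ell}(c), the incumbent is cut fewer than $K$ times, so at most $K$ centers are used. Fix one such center $w$, and let $t$ be the last round in which it makes a prediction. Suppose that it predicted $\hat y_s\ne\sign(\ws\cdot x_s)$ in a round $s<t$. Then $z=\hat y_sx_s$ has $w\cdot z\ge0$ and $\ws\cdot z\le-\gamma$.

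In the final pass of round $t$, the call for $z$ did not return \textsc{updated}. By Lemma~\ref{lem:challenge}(ii), it did not return \textsc{certified} either. Hence round $s$ is $m$-exposed for $w$ at time $t$. Counting round $t$ itself, $w$ disagrees with the target in at most $\sS_m+1$ of the rounds in which it is used.

This proves the first assertion. The second follows because a prediction that agrees with the target is a mistake with conditional probability $\eta_t$.
\end{proof}

\section{Contextual Bandits with Sorted Rewards}\label{sec:bandits}

With bandit feedback, labeling a round costs reward. Algorithm~\ref{alg:bandit} therefore challenges the comparisons of the current round before playing, and labels the round only if one of them is not certified. Certified comparisons are stored and later serve as noiseless labels.

\begin{algorithm}[ht]
\caption{Round $t$ of the bandit algorithm}\label{alg:bandit}
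\begin{enumerate}[itemsep=1pt]
\item Let $w_t$ be the center of $E_1$. Observe the arms, and let $Z_t^+=\{z\in Z_t:w_t\cdot z\ge0\}$.
\item Call \textsc{Challenge}$(z)$ for each $z\in Z_t^+$, stopping at the first result other than \textsc{certified}.
\item If all results are \textsc{certified}, mark the round as certified. Add $Z_t^+$ to $Y$, and play an arm that maximizes $w_t\cdot x_{t,i}$.
\item Otherwise, mark the round as explored and labeled. Play a uniformly random arm $a_t$, and receive a reward $r_t$. For each $z\in Z_t$, take the first pair $(i,j)$ with $z=x_{t,i}-x_{t,j}$, and set
\[
y_t(z)=k\,r_t\big(\mathbf 1\{a_t=i\}-\mathbf 1\{a_t=j\}\big).
\]
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
In an explored round, $|y_t(z)|\le k$ and $\E[y_t(z)]=\mu_{t,i}-\mu_{t,j}$. So \eqref{eq:labels} holds, and $\mathcal G$ has probability at least $1-\delta$.

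Assume $\mathcal G$. The hypotheses of Lemma~\ref{lem:challenge} hold at the first call. They hold at all later calls by induction, using parts (i) and (ii) of that lemma and the identity $Z_t=Z_t^+\cup(-Z_t^+)$.

In a certified round, every nonzero difference $x_{t,a_t}-x_{t,j}$ lies in $Z_t^+$, and so has positive inner product with $\ws$. Thus $a_t$ has maximum score. In an explored round $t$, either the incumbent is cut, or $t$ is $m$-exposed for $w_t$ at time $t$. The first case occurs fewer than $K$ times. Since $w_t$ takes at most $K$ values, the second occurs at most $K\sD_m$ times.
\end{proof}

We turn to random contexts. Let $P_t$ be the law of the context of round $t$ given the past, and let $c_t(w,v)$ be the probability under $P_t$ that $w$ and $v$ conflict. Define
\begin{align*}
V_t&=\Big\{v:\ \|v\|=1,\ \sum_{s<t}c_s(w_t,v)\le2m\Big\},\\
q_t&=P_t\big(\exists\,z\in Z_t,\ v\in V_t:\ w_t\cdot z\ge0,\ v\cdot z\le-\gamma/4\big).
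\end{align*}
Both $w_t$ and $V_t$ are determined before the context of round $t$ is drawn.

\begin{lemma}\label{lem:stoch}
For $\delta=1/T$, the expected number of rounds in which Algorithm~\ref{alg:bandit} does not play an arm of maximum score is at most $K+2+\E\sum_{t\le T}q_t$. This also bounds $\Reg(T)$.
\end{lemma}

\begin{proof}
Fix centers $w,v$ of two ellipsoids in $\mathcal E$, and let $I_s$ indicate that they conflict in round $s$. The process
\[
\exp\Big(\sum_{s<t}\big((1-1/e)\,c_s(w,v)-I_s\big)\Big)
\]
is a nonnegative supermartingale that starts at $1$. By the maximal inequality and a union bound, with probability at least $1-\delta$, all such pairs and all $t$ satisfy
\[
(1-1/e)\sum_{s<t}c_s(w,v)\le\sum_{s<t}I_s+\Lambda .
\]
Since $\Lambda\le m/128$, on this event a pair with fewer than $m$ conflicts before round $t$ has $\sum_{s<t}c_s(w,v)\le2m$. So the witness in Lemma~\ref{lem:challenge}(iii) lies in $V_t$.

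If this event and $\mathcal G$ both hold, every explored round either cuts the incumbent or has its context in the event that defines $q_t$. The two failure events contribute at most $2\delta T=2$ in expectation. Finally, an arm of maximum score has maximum mean reward, and rewards lie in $[0,1]$.
\end{proof}

Neither this concentration bound nor Claim~\ref{clm:conc} uses the margin condition or the inequality $W\le B$. If those conditions fail with probability $\delta'$, the bound of Lemma~\ref{lem:stoch} increases by at most $\delta'T$. This justifies the first sentence of Remark~\ref{rem:tsybakov}.

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
For $t\ge2$, every $v\in V_t$ has $c(w_t,v)\le2m/(t-1)$. Hence $q_t\le2\theta m/(t-1)$, and Lemma~\ref{lem:stoch} gives the bound $K+3+2\theta m(1+\ln T)$.
\end{proof}

For independent arms, we bound $q_t$ using the transitivity of comparisons. For independent $x,x'\sim D$, write
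\[
\dis_D(w,v)=\pr\big[w\cdot(x'-x)\ge0>v\cdot(x'-x)\big].
\]
Let $M$ be the least positive integer with $2^M>(1+40M/\gamma)^d$, so that $M=O(d\log(2d/\gamma))$.

\begin{lemma}[Exposure of Independent Pairs]\label{lem:pairs}
Let $D$ be any distribution on the unit ball. For all $w\in\R^d$ and $u\ge0$,
\[
\pr_{x,x'\sim D}\Big[w\cdot(x'-x)\ge0,\text{ and }v\cdot(x'-x)\le-\tfrac\gamma4\text{ for some unit $v$ with }\dis_D(w,v)\le u\Big]\le100M\sqrt u .
\]
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_n$ be any sequence in the unit ball, and put $\tau=\gamma/10$. For $i<j$, call $(i,j)$ \emph{forced} if every unit $v$ that is nondecreasing along $p_{i+1},\dots,p_j$ satisfies $v\cdot p_i\le v\cdot p_j+\tau$. For $i>j$, call $(i,j)$ forced if every unit $v$ that is nondecreasing along $p_j,\dots,p_{i-1}$ satisfies $v\cdot p_i\ge v\cdot p_j-\tau$. The next claim adapts the pigeonhole argument that Kane, Lovett, Moran and Zhang \cite{KLMZ17} used to bound the inference dimension.

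\begin{claim}\label{clm:forced}
For each $j$, there are fewer than $M$ indices $i$ on each side of $j$ for which $(i,j)$ is not forced.
\end{claim}

\begin{proof}
Take any $i_1<\dots<i_M<i_{M+1}=j$, and let $e_l=p_{i_{l+1}}-p_{i_l}$. The $2^M$ subset sums of $e_1,\dots,e_M$ lie in a ball of radius $2M$. This ball holds at most $(1+4M/\tau)^d<2^M$ points at pairwise distance more than $\tau$. Hence $\|\sum_l\sigma_le_l\|\le\tau$ for some nonzero $\sigma\in\{-1,0,1\}^M$.

Let $l$ be the first index with $\sigma_l\ne0$. Negating $\sigma$ if needed, assume $\sigma_l=1$. If a unit vector $v$ is nondecreasing along $p_{i_l+1},\dots,p_j$, then $v\cdot e_h\ge0$ for all $h>l$. Therefore
\[
v\cdot(p_j-p_{i_l})=\sum_{h\ge l}v\cdot e_h\ \ge\ \sum_{h\ge l}\sigma_h\,v\cdot e_h\ \ge\ -\tau,
\]
and $(i_l,j)$ is forced. For indices above $j$, apply the same argument to $-p_n,\dots,-p_1$.
\end{proof}

Call positions $i<i'$ \emph{good} if $i'\ge i+2$ and both $(i,j)$ and $(i',j)$ are forced, where $j=\lfloor(i+i')/2\rfloor$. Each unforced pair spoils at most two pairs of positions. By Claim~\ref{clm:forced}, at most $(n-1)+4n(M-1)\le4nM$ pairs of positions are not good.

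The lemma is trivial for $u>1/64$, and the case $u=0$ follows by monotonicity. So let $0<u\le1/64$ and $n=\lfloor1/(2\sqrt u)\rfloor$, which gives $n-1\ge1/(4\sqrt u)$. Draw $x$, $x'$ and $n-2$ further points independently from $D$. Sort all $n$ points by their inner product with $w$, breaking ties by independent uniform tags, and call the result $p_1,\dots,p_n$. By exchangeability, the positions of $x$ and $x'$ form a uniformly random pair, independent of the sorted sequence. They fail to be good with probability at most $8M/(n-1)\le32M\sqrt u$.

Now condition on a pair $(x,x')$ in the event of the lemma, and fix a witness $v$. With probability at least $1/2$, the point $x$ is placed before $x'$. Independently, with probability at least $1-n^2u\ge3/4$, no difference $z$ of two of the other points has $w\cdot z\ge0>v\cdot z$. In that case $v$ is nondecreasing along the other points. When both events occur, the positions of $x$ and $x'$ are not good, since otherwise
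\[
v\cdot x\le v\cdot p_j+\tau\le v\cdot x'+\gamma/5 .
\]
So the event of the lemma has probability at most $\frac83\cdot32M\sqrt u\le100M\sqrt u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Let $u_t=\sup_{v\in V_t}\dis_{D_t}(w_t,v)$, with $u_t=0$ if $V_t$ is empty. Lemma~\ref{lem:pairs} and a union bound over ordered pairs of arms give $q_t\le100k^2M\sqrt{u_t}$. By Lemma~\ref{lem:stoch}, it suffices to bound $\sum_t\sqrt{u_t}$. Since $\dis_{D_s}\le c_s$, every $v\in V_t$ satisfies
\begin{equation}\label{eq:past}
\sum_{s<t}\dis_{D_s}(w_t,v)\le2m .
\end{equation}

For (i), suppose that round $t$ is the $n$-th round that uses the distribution $D_t$. Then \eqref{eq:past} and $u_t\le1$ give $u_t\le4m/n$. If the $j$-th distribution is used $T_j$ times, then
\[
\sum_t\sqrt{u_t}\le\sum_{j\le J}4\sqrt{mT_j}\le4\sqrt{mJT}.
\]

For (ii), we use a change of measure of the kind found in \cite{XFBJK23,BRS24}. Let $f_t\le\rho^2$ be the density of $D_t\otimes D_t$ with respect to $D\otimes D$, and let $F_t=\rho^2+\sum_{s<t}f_s$. All integrals below are with respect to $D\otimes D$. For $v\in V_t$, let $U$ be the set of pairs that defines $\dis(w_t,v)$. By \eqref{eq:past}, $\int_UF_t\le\rho^2+2m$. The Cauchy--Schwarz inequality gives
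\[
\Big(\int_Uf_t\Big)^2\le\int_UF_t\cdot\int\frac{f_t^2}{F_t}\le(\rho^2+2m)\,\rho^2\int\frac{f_t}{F_t}.
\]
The right side does not depend on $v$, so it bounds $u_t^2$. Since $f_t\le F_t$, we have $f_t/F_t\le2\ln(F_{t+1}/F_t)$ pointwise. Summing over $t$ yields $\sum_tu_t^2\le6m\rho^4\ln(T+1)$. By H\"older's inequality,
\[
\sum_t\sqrt{u_t}\le T^{3/4}\Big(\sum_tu_t^2\Big)^{1/4}\le\rho\,T^{3/4}\big(6m\ln(T+1)\big)^{1/4}.
\]
Both parts follow because $m\le QH$.
\end{proof}

The proofs of Proposition~\ref{prop:cert} and Theorem~\ref{thm:lower} are in Appendix~\ref{app:omitted}.

\section{Conclusions and Open Problems}

Under Massart noise, an efficient learner can compete with the target halfspace, or with the best arm, on any sequence that has few exposed rounds. This one condition covers distributions with a bounded disagreement coefficient, independent arms from arbitrary distributions, and independent arms under a smoothed adversary. It is necessary for certified predictions, and for arms drawn from a fixed distribution it gives the best regret exponent available in polynomial time under Assumption~\ref{ass:hard}.

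Several questions remain. Our polynomial factors are large, and it would be interesting to reduce $m$ to nearly $d/\Delta^2$ when $B=0$. We do not know whether $T^{3/4}$ can be improved to $\sqrt T$ against a smoothed adversary. Small exposure is not necessary for efficient prediction without certificates, since exponential weights is efficient in constant dimension, so a full characterization is still open. Finally, our cuts use the order of all the arms. It is not clear what survives if the linear score identifies only the best one.

\begin{thebibliography}{XFBJK23}
\small
\setlength{\itemsep}{0pt}
\bibitem[ABHU15]{ABHU15} P.~Awasthi, M.-F.~Balcan, N.~Haghtalab, and R.~Urner. Efficient learning of linear separators under bounded noise. In \emph{COLT}, 2015.
\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
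\bibitem[BAL21]{BAL21} A.~Bietti, A.~Agarwal, and J.~Langford. A contextual bandit bake-off. \emph{JMLR}, 2021.
\bibitem[BH26]{BH26} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
\bibitem[BHLZ10]{BHLZ10} A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang. Agnostic active learning without constraints. In \emph{NeurIPS}, 2010.
\bibitem[BL13]{BL13} M.-F.~Balcan and P.~Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.
\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem[BRS24]{BRS24} A.~Block, A.~Rakhlin, and A.~Shetty. On the performance of empirical risk minimization with smoothed data. In \emph{COLT}, 2024.
\bibitem[Byl94]{Byl94} T.~Bylander. Learning linear threshold functions in the presence of classification noise. In \emph{COLT}, 1994.
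\bibitem[CAL94]{CAL94} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 1994.
\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In \emph{NeurIPS}, 2020.
\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}, 2024.
\bibitem[Coh97]{Coh97} E.~Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In \emph{FOCS}, 1997.
\bibitem[DBG26]{DBG26} D.~Dey, S.~Bhore, and A.~Ghosh. Optimal regret for single index bandits. arXiv:2605.09454, 2026.
\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.
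\bibitem[DHM07]{DHM07} S.~Dasgupta, D.~Hsu, and C.~Monteleoni. A general agnostic active learning algorithm. In \emph{NeurIPS}, 2007.
\bibitem[DK22]{DK22} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem[DKKTZ21]{DKKTZ21} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Efficiently learning halfspaces with Tsybakov noise. In \emph{STOC}, 2021.
\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022.
\bibitem[DKTZ20]{DKTZ20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning halfspaces with Massart noise under structured distributions. In \emph{COLT}, 2020.
\bibitem[DKTZ24]{DKTZ24} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.
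\bibitem[FRSX21]{FRSX21} D.~Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In \emph{COLT}, 2021.
\bibitem[GJV24]{GJV24} L.~Ge, B.~Juba, and Y.~Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.
\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Han14]{Han14} S.~Hanneke. Theory of disagreement-based active learning. \emph{Foundations and Trends in Machine Learning}, 2014.
\bibitem[HKLM20]{HKLM20} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Noise-tolerant, reliable active classification with comparison queries. In \emph{COLT}, 2020.
\bibitem[HRS21]{HRS21} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.
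\bibitem[KLMZ17]{KLMZ17} D.~Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.
\bibitem[LLW08]{LLW08} L.~Li, M.~Littman, and T.~Walsh. Knows what it knows: A framework for self-aware learning. In \emph{ICML}, 2008.
\bibitem[MCDD26]{MCDD26} M.~Ma, G.~Cao, J.~Diakonikolas, and I.~Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149, 2026.
\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem[XFBJK23]{XFBJK23} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. In \emph{ICLR}, 2023.
\bibitem[ZSA20]{ZSA20} C.~Zhang, J.~Shen, and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. In \emph{NeurIPS}, 2020.
\end{thebibliography}

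\appendix
\section*{Appendix}
\section{Omitted Proofs of the Lower Bounds}\label{app:omitted}

\subsection{Proof of Proposition~\ref{prop:cert}}

Let $w$ attain $\sD_{m_0}$. For each round $t$ that it counts, let $z_t$ and $v_t$ be as in Definition~\ref{def:exposure}. Choose a tie-free vector $e$. Negating it if needed, assume that $e\cdot z_t>0$ for at least half of these rounds, and restrict attention to those rounds.

For small enough $\epsilon>0$, the vectors $w'=w+\epsilon e$ and $v_t'=v_t+\epsilon e$ are tie-free and satisfy $w'\cdot z_t>0>v'_t\cdot z_t$. In a round where $w$ and $v_t$ do not conflict, they have the same nonzero sign on every difference. So the perturbation creates no new conflicts.

For a given target, let the arm with the higher score receive reward $1$ with probability $(1+\Delta)/2$ and reward $0$ otherwise. The other arm receives the complementary reward. If the two arms are identical, use a fair coin.

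Compare the targets $w'$ and $v_t'$, scaled to unit length. Before round $t$, their reward laws differ in at most $m_0-1\le1/(24\Delta^2)$ rounds. Each such round contributes $\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to the KL divergence. By Pinsker's inequality, the two histories are within total variation distance $1/4$.

Under $v_t'$, the algorithm certifies round $t$ and plays the arm preferred by $w'$ with probability at most $0.1$. Under $w'$, this probability is therefore at most $0.35$. Under $w'$, it certifies the round and plays the other arm with probability at most $0.1$. So round $t$ is uncertified with probability at least $1/2$ under $w'$. Summing over at least $\sD_{m_0}/2$ rounds completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We turn a bandit algorithm into a learner for the task in Assumption~\ref{ass:hard}. Append a constant coordinate to the examples. The target is then $\sign(w\cdot x)$ for an integer vector $w$ with $\poly(d,b)$ bits that vanishes at no grid point. Multiply $w$ by a sufficiently large power of two with $\poly(d,b)$ bits, and add the vector whose $i$-th entry is $2^{(b+3)i}$. This preserves all signs and gives distinct grid points distinct scores. Scale the examples into the unit ball and normalize $w$. The margin condition now holds on the grid together with the origin, for a known $\gamma=2^{-\poly(d,b)}$. Let $D_0$ be the distribution of the scaled examples.

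\paragraph{The instance}
Take $T$ large enough that $H\le T$. Let $p=\frac1{10}\sqrt{H/T}$. Each of the two arms is independently drawn from $D_0$ with probability $p$, and is the zero vector otherwise. All rewards lie in $\{0,1\}$ and are defined as follows.
\begin{itemize}[itemsep=0pt]
\item If the arms are identical, both have mean $1/2$.
\item If exactly one arm $x$ is nonzero, let $y$ be its noisy label. Then $x$ receives $(1+y)/2$ and the zero arm receives $(1-y)/2$. The gap is at least $1/3$.
\item If the arms are distinct and nonzero, call the round a \emph{collision}. In the first $B$ collisions, both means are $1/2$. In later collisions, the means are $(1\pm\Delta)/2$, in the order of the scores.
\end{itemize}
This is a valid instance of Definition~\ref{def:bandit} with $J=1$.

\paragraph{The simulation}
Labeled examples let us simulate every round except the collisions. In a collision we return a fair coin. The expected number of collisions is at most $p^2T=H/100$.

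If $B\le\Delta^{-2}$, each collision contributes at most $-\frac12\ln(1-\Delta^2)\le\Delta^2$ to the KL divergence of the simulated game from the true game. The total divergence is at most $\Delta^2H/100\le1/50$. If $B>\Delta^{-2}$, the two games can be coupled to agree unless there are more than $B$ collisions. That event has probability at most $H/(100B)\le1/50$. In both cases the total variation distance is at most $1/10$.

\paragraph{The hypothesis}
Choose $t\le T$ uniformly at random and run the first $t-1$ rounds. Define $\hat f(x)=+1$ if the bandit algorithm, in its current state and shown the arms $(x,0)$, plays $x$. Otherwise let $\hat f(x)=-1$. Let $\mathrm{err}(\hat f)$ be the probability that $\hat f$ disagrees with the target under $D_0$. In the true game, a context of this form appears with probability $p(1-p)$, so
\[
\Reg(T)\ \ge\ \tfrac13\,p(1-p)\,T\;\E[\mathrm{err}(\hat f)]\ \ge\ 0.03\sqrt{TH}\;\E[\mathrm{err}(\hat f)].
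\]
Suppose that $\Reg(T)\le QT^{-c}\sqrt{TH}$. Then some $T=\poly(d,b,1/\epsilon)$ gives $\E[\mathrm{err}(\hat f)]\le\epsilon/10$. By Markov's inequality, $\mathrm{err}(\hat f)\le\epsilon$ with probability at least $0.9$ in the true game, and hence at least $0.8$ in the simulation. This contradicts Assumption~\ref{ass:hard}.\qed

\paragraph{Tsybakov noise}
Take $h=2/(a+2)$, $B=0$ and $\Delta=T^{-1/(a+2)}/3$ in this construction. Then $p^2\le T^{-a/(a+2)}=(3\Delta)^a$. The gap of a round is below $u$ with probability $0$ if $u\le\Delta$, and with probability at most $p^2$ if $\Delta<u\le1/3$. For every $u>0$, this probability is therefore at most $(3u)^a$. So the instance satisfies the condition of Remark~\ref{rem:tsybakov} with $A=3^a$. Since $\sqrt{TH}=3T^{1/2+1/(a+2)}$, the regret exponent in that remark cannot be improved under Assumption~\ref{ass:hard}.

\end{document}
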